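# How Many Gaussians Does the Fuzzy Clustering Likelihood Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood inference for weighted fuzzy $c$-means (WFCM) requires a normalizing constant that has no closed form. Wu, Zhu, and Zhang (2026) estimate it by importance sampling from a Gaussian mixture with one Student-$t$ component, and they justify this in fixed dimension. We determine how the approach scales with the dimension $d$ for every fixed fuzziness parameter $m>1$.

For every $a$, we construct a WFCM model, with a fixed number $k$ of centers and scale $\sigma^2\asymp1/d$, on which every such proposal with boundedly many components needs more than $d^a$ draws. The number of Gaussians needed to reduce the draws to $d^{o(1)}$ has the exact exponent
$$\gamma(m)=\frac14\left\lceil\frac{2m}{m-1}\right\rceil .$$
For every fixed $k$, $O(d^{\gamma(m)})$ Gaussians suffice, and every smaller exponent fails for some $k$.

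When $k$ also grows, we construct a Gaussian envelope that gives exact samples and arbitrarily accurate estimates of the normalizing constant. Its cost in real arithmetic is polynomial in $k$ and $d$, with degree depending only on $m$.

## 1 Introduction

Fuzzy $c$-means assigns graded memberships by minimizing a distance-based loss. Wu, Zhu, and Zhang (2026) turn a weighted version of this loss into a probability density and prove consistency and asymptotic normality of its maximum likelihood estimator (MLE). They approximate the normalizer by importance sampling, using at most $2k$ Gaussians and one Student-$t$ density. With $k$ and $d$ fixed, their Theorem 3 shows that the Monte Carlo error is negligible when the number of draws grows faster than the sample size $n$.

The dependence on dimension is left open. In their simulations, the effective sample fraction of the defensive proposal falls from 66.8% at $d=2$ to 2.1% at $d=50$. One might blame poor fitting of the proposal, since a density with $k$ centers seems close to a mixture of $k$ Gaussians. We show that in general no fitting method can repair the loss. A WFCM density with finitely many centers can behave like a continuum of clusters along a curved manifold, and the largest possible dimension of that manifold is determined by $m$.

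### 1.1 Our Contributions

We first prove a lower bound for all proposals made of Gaussians and one Student-$t$ density (Theorem 1). On suitable models with fixed $k$, boundedly many components underestimate the normalizer by a diverging factor, even with $d^a$ draws. In the approximation theorem of Wu et al., keeping the Monte Carlo variance comparable to the sampling variance then takes at least order $nd^a$ draws (Corollary 1).

We then find the exact exponent of the number of components needed for $d^{o(1)}$ draws when $k$ is fixed (Theorems 1 and 2). It is $3/4$ for $m\ge3$, it is $1$ for the usual choice $m=2$, and it diverges as $m\downarrow1$.

Finally, we show that for fixed $m$ the normalizer can be approximated in time polynomial in both $k$ and $d$ (Theorem 3). This needs no separation of the centers and no bounds on the weights or scale. The same construction gives exact parametric bootstrap samples.

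### 1.2 Organization

Section 2 fixes notation, Section 3 reduces the problem to a low-temperature Gibbs measure, Section 4 presents the envelope algorithm, Section 5 states the theory, and Section 6 concludes. The supplementary materials contain the proofs and related literature.

## 2 Notation and Preliminaries

Fix $m>1$ and $k\ge2$, and put
$$t=m-1,\qquad q=2/t,\qquad p=\lceil q\rceil+1,\qquad \gamma=\gamma(m)=(p+1)/4 .$$
Thus $p$ is the largest integer below $q+2=2m/(m-1)$. For $e\in(0,\infty)^k$, let
$$\mathcal J(e)=\Big(\sum_je_j^{-1/t}\Big)^{-t}=\min_u\sum_ju_j^me_j,\tag{1}$$
where $u$ ranges over the probability simplex. The minimizing *memberships* are $u_j=(\mathcal J(e)/e_j)^{1/t}$. The function $\mathcal J$ is increasing and homogeneous of degree one, and
$$u_j^me_j=u_j\mathcal J(e),\qquad k^{-t}\min_je_j\le\mathcal J(e)\le\min_je_j.\tag{2}$$

Given centers $v_j\in\mathbb R^d$, positive weights $w_j$ summing to one, and a scale $\sigma$, put $A_j=w_j/\sigma^2$. Every positive vector $A$ arises this way. The WFCM energy, normalizer and density are
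$$E(x)=\mathcal J\big((A_j\|x-v_j\|^2)_j\big),\qquad Z=\int e^{-E},\qquad f=e^{-E}/Z .$$
The letters $c,C$ denote positive constants that may change from line to line.

## 3 Importance Sampling for WFCM in High Dimension

**Proposals and overlap.** Let $\mathcal G_N$ consist of all mixtures of at most $N$ Gaussians and at most one multivariate Student-$t$ density. Weights, locations and positive definite scale matrices are arbitrary. For draws $Y_1,\dots,Y_M$ from a proposal $h$, define
$$\widehat Z=\frac1M\sum_{i=1}^M\frac{e^{-E(Y_i)}}{h(Y_i)},\qquad \mathcal O_M(h)=\int\min(f,Mh).$$
Subadditivity of $x\mapsto\min(1,x)$ gives
$$\mathbb E\min(1,\widehat Z/Z)\le\mathcal O_M(h).\tag{3}$$
Independence is not needed in (3), so it covers randomized quasi-Monte Carlo points with marginal law $h$.

For independent draws, split the weight $f/h$ at a level $K$. The part below $K$ has second moment at most $K$, and the remainder has mean $\mathbb P_f(f>Kh)$. Hence
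$$\mathbb E|\widehat Z/Z-1|\le\sqrt{K/M}+2\,\mathbb P_f(f>Kh).\tag{4}$$
Both bounds are versions of the truncation argument of Chatterjee and Diaconis (2018).

**Dimension as inverse temperature.** For a finite positive measure $\mu$ on $\mathbb R^D$ and $\rho>0$, put
$$U_\mu(y,\rho)=\int(\|y-v\|^2+\rho^2)^{-q/2}\,d\mu(v),\qquad \Psi_\mu=U_\mu^{-t},\qquad \Phi_\mu=\Psi_\mu-\log\rho .$$
Suppose the centers lie in $\mathbb R^D\subset\mathbb R^d$. Write $x=(y,x')$ with $y\in\mathbb R^D$, and set $\rho=\|x'\|$ and $\lambda=d-D-1$. For $\mu=\sum_j(A_j/\lambda)^{-1/t}\delta_{v_j}$ we have $E=\lambda\Psi_\mu$. Therefore
$$(y,\rho)\text{ has density proportional to }e^{-\lambda\Phi_\mu},\tag{5}$$
and $x'$ is conditionally uniform on its sphere.

Let $n_r$ be the density of $\mathcal N(0,r^2I_{\lambda+1}/\lambda)$. The norm of this vector has density $\bar n_r(\rho)\propto\rho^\lambda e^{-\lambda\rho^2/(2r^2)}$. Its mode is $r$, and its logarithm has second derivative $-\lambda/\rho^2-\lambda/r^2$. For $r,\rho$ in a compact subset of $(0,\infty)$, it follows that
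$$\bar n_r(\rho)\ge c\sqrt\lambda\,e^{-C\lambda(\rho-r)^2}.\tag{6}$$

## 4 A Gaussian Envelope Algorithm

Wu et al. sample by rejection from the envelope $\sum_j\exp(-k^{-t}A_j\|x-v_j\|^2)$. As the centers move apart, dominated convergence on each Voronoi cell shows that, for equal weights, the acceptance probability tends to $k^{-td/2}$. We replace this envelope by local ones.

Rescale so that $\min_jA_j=1$, and let $T=2\log k+d\log(2k^t)$. Set
$$\chi(\tau)=\tau+(1/5-\tau)_+^3,\qquad \kappa(\tau)=\chi(1-\tau)^{-1/t},$$
and let $C_1=t(t+1)2^{1+2/t}(\|\kappa'\|_\infty^2+\|\kappa''\|_\infty)$, with norms taken on $[-1,1]$.

Given an index $i$ and a radius $r$, translate $v_i$ to the origin and let $\mathbb B=\{\|y\|\le r\}$. Put
$$e_j^0=A_j(r^2+\|v_j\|^2),\qquad z_j=\frac{2v_j}{r^2+\|v_j\|^2},\qquad E_0=\mathcal J(e^0).$$
With $u^0$ the memberships of $e^0$, put
$$\alpha_0=\sum_j(u_j^0)^mA_j,\qquad b_\pm=250^{\pm m/t}\alpha_0,\qquad B=C_1E_0\sum_ju_j^0z_jz_j^{\mathsf T}.$$
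On $\mathbb B$ define
$$\widetilde E(y)=\mathcal J\big((e_j^0\chi(1-y\cdot z_j))_j\big),$$
$$F(y)=\widetilde E(y)+\max_{b_-\le b\le b_+}\Big\{b(\|y\|^2-r^2)+\frac d2\log\frac b\pi\Big\}.$$
The maximizer $b(y)$ is $d/\{2(r^2-\|y\|^2)\}$, clipped to $[b_-,b_+]$.

**Algorithm 1 (Gaussian envelope).**

1. For each $j$, output $e^{1-\|x-v_j\|^2}$ and $\exp\{-T/2-\|x-v_j\|^2/(2k^t)\}$.
2. For each $i$ and each $r^2=(1+1/T)^l\le2k^tT$, $l=1,2,\dots$, carry out steps 3–5 if $E_0\le125(T+1)$.
3. Split $B=B_\parallel+B_\perp$ spectrally, putting the eigenvalues above $b_-$ in $B_\parallel$. In the range of $B_\parallel$, take a lattice $1$-net of the ball of radius $r\sqrt{\operatorname{tr}B}$.
4. For each net point $\xi$, put $F_\xi(y)=F(y)+\frac12\|B_\parallel^{1/2}y-\xi\|^2$. Use Frank–Wolfe steps to find $y\in\mathbb B$ with $\nabla F_\xi(y)\cdot(x-y)\ge-1$ for all $x\in\mathbb B$.
5. With $b=b(y)$, output the following kernel, translated back:
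$$e^{5/2-F_\xi(y)}(b/\pi)^{d/2}\exp\{-\tfrac12(x-y)^{\mathsf T}(2bI-B_\perp)(x-y)\}.$$

## 5 Theory

We first state the lower bound, and then the two upper bounds.

**Theorem 1 (Lower bound).** *Fix $m>1$, $a\ge1$ and $0<\eta<1/2$. There are $\zeta,\sigma_0>0$, integers $k,D$, distinct centers $v_1,\dots,v_k\in\mathbb R^D$ and positive weights with the following property. Embed the centers in $\mathbb R^d$ and take $\sigma^2=\sigma_0^2/(d-D-1)$. For all large $d$,*
$$\sup_{h\in\mathcal G_N}\mathcal O_M(h)\le d^{-\zeta}$$
*in each of the cases*

*(i) $N\le d^\zeta$ and $M\le d^a$;*

*(ii) $N\le d^{\gamma(m)-\eta}$ and $M\le d^\zeta$.*

By (3), in either case $\widehat Z\le d^{-\zeta/2}Z$ with probability at least $1-d^{-\zeta/2}$. The bound is uniform in $h$, so it applies to proposals fitted to data or chosen with knowledge of the truth. Taking $M=1$ in (ii) shows that $f$ is at total variation distance $1-o(1)$ from every mixture of $d^{\gamma-\eta}$ Gaussians. After rescaling, the example has fixed $\sigma$ and center distances of order $\sqrt d$, the scaling that arises when every coordinate carries signal.

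To state the consequence for inference, let $\psi$ be the score, $\mathcal I=\int f\psi\psi^{\mathsf T}$, and $\Omega(h)=\int(f^2/h)\psi\psi^{\mathsf T}$. When $n/M_n\to\varrho$, Theorem 3 of Wu et al. gives the limiting covariance $\mathcal I^{-1}(\mathcal I+\varrho\Omega_*)\mathcal I^{-1}$. Here $\Omega_*$ is the limit of $\Omega(h)$ along the fitted proposals.

**Corollary 1 (Variance inflation).** *In the model of Theorem 1, for large $d$, every $h\in\mathcal G_N$ with $N\le d^\zeta$ satisfies $\Omega(h)_{\sigma\sigma}\ge\frac12d^a\,\mathcal I_{\sigma\sigma}$. Whenever the above limit holds with such proposals, some linear combination of the parameters has asymptotic variance at least $1+\varrho d^a/2$ times that of the exact MLE.*

**Theorem 2 (Matching upper bound).** *Fix $m>1$ and $k\ge2$. There is $C=C(m,k)$ such that, for every $d\ge2$ and every WFCM density with $k$ centers, some mixture $h$ of at most $Cd^{\gamma(m)}$ Gaussians satisfies*
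$$\mathbb P_f\{f>C(\log d)^{k/2}h\}\le1/d .$$

By (4), $\widehat Z/Z\to1$ in mean as $d\to\infty$ whenever $M/(\log d)^{k/2}\to\infty$. Together with Theorem 1(ii), this identifies $\gamma(m)$ as the exact exponent.

The last result counts real arithmetic, comparisons, rounding, exponentials, logarithms, and uniform or normal draws as unit operations. A symmetric eigendecomposition counts as $d^3$ operations.

**Theorem 3 (Polynomial-time envelope).** *For each $m>1$ there is $C=C(m)$ with the following property. For all $k,d$, centers, weights and scales, Algorithm 1 uses at most $(kd)^C$ operations and returns $N\le k(2+d\log k)^C$ Gaussian kernels $G_l$ with*
$$e^{-E}\le\sum_lG_l\quad\text{on }\mathbb R^d,\qquad \int G_l\le CZ\quad\text{for every }l .$$

Thus $h\propto\sum_lG_l$ satisfies $f\le CNh$. Rejection sampling returns an exact draw from $f$ after at most $CN$ proposals in expectation. Importance sampling has $\operatorname{Var}(\widehat Z/Z)\le CN/M$, and $\Omega(h)\preceq CN\,\mathcal I$.

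## 6 Discussion

In high dimension, a WFCM density concentrates near the minimizers of $\Phi_\mu$, and these need not correspond to its centers. A trace identity allows at most $p$ flat directions, and Appendix A attains that number. A Gaussian can follow a curved direction for a distance of about $d^{-1/4}$, but it can follow a change in the radius $\rho$ only for about $d^{-1/2}$. This accounts for $\gamma=(p-1)/4+1/2$.

Several limitations remain. The examples are worst-case, and their number of centers is not explicit. They do not bear on the low-dimensional applications of Wu et al., and they do not restrict proposals outside $\mathcal G_N$. The upper bounds build a proposal for one given parameter value. The polynomial degree in Theorem 3 is not optimized, and we do not know whether the exponent $\gamma(m)$ can be kept with polynomial dependence on $k$.

---

# Supplementary Materials

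## A Construction of the Example

Write $y=(\theta,z)\in\mathbb R^p\times\mathbb R^{D-p}$.

**Proposition 1 (A flat, curved and tilted valley).** *For all integers $\ell\ge2$ and $D\ge p+1$, there are a finitely supported positive measure $\mu$ on $\mathbb R^D$ and smooth maps $z_*(\theta),\rho_*(\theta)$, defined near $\theta=0$, with the following properties.*

*(a) The point $(0,z_*(0),\rho_*(0))$ is the unique global minimizer of $\Phi_\mu$. Near it,*
$$\Phi_\mu-\min\Phi_\mu\asymp\|\theta\|^{2\ell}+\|z-z_*(\theta)\|^2+(\rho-\rho_*(\theta))^2 .$$

*(b) $\nabla\rho_*(0)\ne0$.*

*(c) The first coordinate of $z_*$ has positive definite Hessian at $0$. The vectors $\partial_1^jz_*(0)$, $2\le j\le D-p+1$, are linearly independent.*

**Two facts on Riesz potentials.** Let $s=p-q\in[1,2)$, and write $\mathsf R\nu(\theta)=\int_{\mathbb R^p}\|\theta-v\|^{-q}\nu(v)\,dv$. We use two classical facts (Landkof, 1972, Chapters I–II).

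First, for $\varphi\in C_c^\infty(\mathbb R^p)$, a fixed positive multiple $\nu[\varphi]$ of $(-\Delta)^{s/2}\varphi$ satisfies $\mathsf R\nu[\varphi]=\varphi$. It is smooth. Off the support of $\varphi$ it equals $-c\int\varphi(x)\|v-x\|^{-p-s}dx$, so it and its derivatives are $O((1+\|v\|)^{-p-s})$.

Second, the function $(1-\|v\|^2/R^2)^{-s/2}\mathbf 1\{\|v\|<R\}$ is a multiple of the equilibrium density of the ball. Its potential is constant on that ball and no larger elsewhere.

**Step 1. A potential with a flat maximum.** Choose a smooth $\omega\ge0$ with $\omega(R)=0$ for $R\le2$ and $\omega(R)=R^{-p-s-1}$ for $R\ge3$. Set
$$\nu^\circ(v)=\int_{\|v\|}^\infty\omega(R)(1-\|v\|^2/R^2)^{-s/2}\,dR .$$
This function is positive and radial, and it is smooth on $\|v\|<2$. The substitution $R=\|v\|R'$ shows that it is smooth for $v\ne0$ and equals $c\|v\|^{-p-s}$ for $\|v\|\ge3$. Its potential is constant and maximal on $\|\theta\|<2$.

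Choose $\varphi\in C_c^\infty$ with $\varphi=1-\|\theta\|^{2\ell}$ near $0$, with $\varphi<1$ off the origin, and with $\nabla\nu[\varphi](0)\ne0$. For the last condition, start with a radial function and subtract a nonzero nonnegative bump supported in $\{\theta_1>0\}$. The integral formula above then gives a nonzero first partial derivative.

For $\beta=(\beta_\alpha)_{1\le|\alpha|<2\ell}$, let
$$\nu_\beta=K_0\nu^\circ+\nu\Big[\Big(1+\sum_\alpha\beta_\alpha\theta^\alpha\Big)\varphi\Big],\qquad V_\beta=\mathsf R\nu_\beta .$$
Take $K_0$ large enough that $\nu_\beta\ge\nu^\circ$ for $\|\beta\|\le1$. The value $V_*=V_\beta(0)$ does not depend on $\beta$. Put
$$\Lambda=V_*^{t+1}/t,\qquad W_\beta=\Lambda(V_\beta^{-t}-V_*^{-t}).$$
Near the origin, $W_0=\|\theta\|^{2\ell}+O(\|\theta\|^{4\ell})$. Outside any neighborhood of the origin, $W_0$ is bounded away from zero.

Let $\operatorname{jet}W$ be the vector of Taylor coefficients of $W$ at $0$ of orders $1,\dots,2\ell-1$. Then $\operatorname{jet}W_\beta=-\beta+O(\|\beta\|^2)$. We can therefore fix a small closed ball $\mathcal B$ about $0$, and then a small $\delta>0$, such that for $\|\beta\|\le\delta$:

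- the $2\ell$-th derivatives of $W_\beta$ in unit directions are at least $2$ on $\mathcal B$;
- $W_\beta\ge c>0$ outside the interior of $\mathcal B$;
- $\|\beta+\operatorname{jet}W_\beta\|\le\delta/2$;
- $\nabla(V_\beta^{-t-1}\nu_\beta)(0)\ne0$.

All limits below are uniform over $\|\beta\|\le\delta$.

**Step 2. A stability observation.** Call a family of finite positive measures on $\mathbb R^D$, affine in $\beta$, *regular* if two conditions hold for every $\beta$.

- For each $\theta\in\mathcal B$, the function $\Phi(\theta,\cdot,\cdot)$ has a unique global minimizer $(z_*,\rho_*)$, with positive definite Hessian in $(z,\rho)$.
- The infimum of $\Phi$ over $\theta\notin\operatorname{int}\mathcal B$ exceeds its minimum over $\theta=0$.

If families affine in $\beta$ converge weakly to a regular family, they are eventually regular. Moreover, $z_*$, $\rho_*$ and $\min_{z,\rho}\Phi$ converge on $\mathcal B$ with all derivatives.

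To see this, note that the kernel defining $U$ and its derivatives are bounded and equicontinuous for $\rho\ge c$. Thus $\Phi$ converges with all derivatives on compact sets. The bound $\Phi\ge c\rho^2-\log\rho$ confines $\rho$ on each sublevel set to a compact interval. Tightness then gives $U\to0$ uniformly as $\|y\|\to\infty$, so the sublevel sets lie in a common compact set. The new minimizers are therefore close to the old ones, where strict convexity and the implicit function theorem apply. That theorem also gives smooth dependence on $\beta$.

**Step 3. Tilting the radius.** Let $U_\beta(\theta,\rho)$ be the function $U$ for $\nu_\beta$ on $\mathbb R^p$. A change of variables gives
$$U_\beta(\theta,\rho)=V_\beta(\theta)-\rho^s\int\mathsf k(w)\nu_\beta(\theta+\rho w)\,dw,\qquad \mathsf k(w)=\|w\|^{-q}-(1+\|w\|^2)^{-q/2}.\tag{7}$$
The kernel $\mathsf k$ is positive, and it is integrable because $q<p<q+2$.

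At $\rho=\varepsilon r$, the integral in (7) equals $\int r^{-p}\mathsf k(w/r)\nu_\beta(\theta+\varepsilon w)\,dw$. The $r$-derivatives of this kernel are also integrable. As $\varepsilon\to0$, the integral therefore tends to $\nu_\beta(\theta)\int\mathsf k$, locally uniformly with all derivatives in $(\theta,r)$.

Place the measure $\mu_\beta=(\Lambda\varepsilon^{-s})^{-1/t}\nu_\beta$ on $\mathbb R^p\times\{0\}$. Write $\widetilde\Phi=\Phi-\Lambda\varepsilon^{-s}V_*^{-t}+\log\varepsilon$. Then
$$\widetilde\Phi(\theta,0,\varepsilon r)=\varepsilon^{-s}W_\beta(\theta)+Q_\varepsilon(\theta,r),\qquad Q_\varepsilon=\Lambda\varepsilon^{-s}(U_\beta^{-t}-V_\beta^{-t})-\log r .$$
By (7), with all derivatives,
$$Q_\varepsilon\to g_\beta(\theta)r^s-\log r,\qquad g_\beta=(V_*/V_\beta)^{t+1}\nu_\beta\int\mathsf k .$$

For $\theta\in\mathcal B$ and all $\rho>0$ we have $U_\beta^{-t}-V_\beta^{-t}\ge c\rho^s$. This follows from (7) for bounded $\rho$, and from $U_\beta^{-t}\ge c\rho^2$ for large $\rho$. Hence $Q_\varepsilon\ge cr^s-\log r$, which confines the minimizing $r$ to a fixed compact interval. For small $\varepsilon$ there is thus a unique nondegenerate minimizer $r_*(\theta)$, and with all derivatives on $\mathcal B$,
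$$r_*\to(sg_\beta)^{-1/s},\qquad \varepsilon^s\min_\rho\widetilde\Phi(\theta,0,\rho)\to W_\beta .\tag{8}$$
Since $\nabla g_\beta(0)\ne0$, property (b) holds for small $\varepsilon$.

Outside $\operatorname{int}\mathcal B$,
$$\widetilde\Phi(\theta,0,\rho)\ge\varepsilon^{-s}\max(c,c\rho^2-C)-\log(\rho/\varepsilon).$$
This tends to infinity uniformly in $\rho$, while the minimum at $\theta=0$ stays bounded. Finally, with $\rho'^2=\rho^2+\|z\|^2$,
$$\Phi(\theta,z,\rho)=\Phi(\theta,0,\rho')-\tfrac12\log(1-\|z\|^2/\rho'^2).$$
So the family is regular for small $\varepsilon$, with $z_*=0$ and $\rho_*=\varepsilon r_*$.

**Step 4. Bending the valley.** Choose $\Gamma\in C_c^\infty(\mathbb R^p;\mathbb R^{D-p})$ equal to $(\|v\|^2,v_1^3,\dots,v_1^{D-p+1})$ near $0$. Push $\mu_\beta$ forward by $v\mapsto(v,\tau\Gamma(v))$. By Step 2, the family stays regular for small $\tau>0$.

The equation $\nabla_zU=0$ says that $z_*/\tau$ is the average of $\Gamma$ under the weight
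$$\big(\|\theta-v\|^2+\|z_*-\tau\Gamma(v)\|^2+\rho_*^2\big)^{-q/2-1}\nu_\beta(v).$$
As $\tau\to0$, this average converges with all derivatives to
$$\frac{\int(\Gamma\nu_\beta)(\theta+\varepsilon w)\,(r_*(\theta)^2+\|w\|^2)^{-q/2-1}\,dw}{\int\nu_\beta(\theta+\varepsilon w)\,(r_*(\theta)^2+\|w\|^2)^{-q/2-1}\,dw}.$$
Because $p<q+2$, dominated convergence shows that this ratio tends to $\Gamma(\theta)$ with all derivatives as $\varepsilon\to0$. The conditions in (c) hold for $\Gamma$, are open, and survive multiplication by $\tau$. Fixing first $\varepsilon$ and then $\tau$ small gives a regular family satisfying (b) and (c).

**Completion of Proposition 1.** Partition $\mathbb R^D$ into finitely many cells, using a fine mesh on a large ball and one cell for its complement. Move the mass of each cell to one point of that cell. The resulting measures are finitely supported and affine in $\beta$. By Step 2, a sufficiently fine partition preserves regularity, (b) and (c).

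By (8), the successive choices of $\varepsilon$, $\tau$ and the partition can make
$$\widetilde W_\beta=\varepsilon^s\min_{z,\rho}\widetilde\Phi$$
arbitrarily close to $W_\beta$ in $C^{2\ell}(\mathcal B)$. The continuous map $\beta\mapsto\beta+\operatorname{jet}\widetilde W_\beta$ then sends the ball $\|\beta\|\le\delta$ into itself. Brouwer's theorem gives a $\beta$ with $\operatorname{jet}\widetilde W_\beta=0$.

For this $\beta$, the $2\ell$-th directional derivatives of $\widetilde W_\beta$ are at least $1$ on $\mathcal B$. Taylor's theorem gives $\widetilde W_\beta(\theta)-\widetilde W_\beta(0)\asymp\|\theta\|^{2\ell}$ there. Together with regularity, this proves (a). ∎

## B Proof for the Lower Bound

Take $D=\lceil3a\rceil+2p+6$ and an integer $\ell\ge\max\{8(D+1),2p/\eta\}$. Let $\mu=\sum_j\mu_j\delta_{v_j}$ come from Proposition 1, and put $A_j=\lambda\mu_j^{-t}$. This defines a model of the form in Theorem 1, and (5) holds.

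Put $L=\log\lambda$. We write $X\lessapprox Y$ for $X\le CL^CY$, and call a quantity *negligible* if it is smaller than every power of $\lambda^{-1}$. No constant depends on the proposal.

**Concentration on a tube.** Set $\epsilon=L\lambda^{-1/2}$ and $R=(L^2/\lambda)^{1/(2\ell)}$. Define
$$\mathcal T=\{y:\|\theta\|\le R,\ \|z-z_*(\theta)\|\le\epsilon\},\qquad S=\{x:y\in\mathcal T,\ |\rho-\rho_*(\theta)|\le\epsilon\}.$$
By (a), $\lambda(\Phi-\min\Phi)\ge cL^2$ off $S$, and
$$\int e^{-\lambda(\Phi-\min\Phi)}\,dy\,d\rho\ge c\lambda^{-p/(2\ell)-(D-p+1)/2}.$$
Since $e^{-\Phi}$ is integrable, $\mathbb P_f(S^c)$ is negligible. Also, the $y$-marginal of $f\mathbf 1_S$ is at most $H\mathbf 1_{\mathcal T}$ for a number $H$ with $H|\mathcal T|\lessapprox1$, where $|\cdot|$ denotes volume.

Write $Mh=\sum_Gb_GG$ over the component densities, so that $\sum_Gb_G=M$. Then
$$\mathcal O_M(h)\le\mathbb P_f(S^c)+\sum_Go_G,\qquad o_G=\int\min(f\mathbf 1_S,b_GG).\tag{9}$$

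The superlevel sets $K_u=\{b_GG_Y\ge u\}$ of the $y$-marginal $G_Y$ are ellipsoids, and $\int_0^\infty|K_u|\,du=b_G$. Suppose a set $\mathcal T'\subset\mathcal T$ satisfies $|\mathcal T'\cap K|\le\delta_1|K|+\delta_2|\mathcal T|$ for every ellipsoid $K$. Then
$$\int\min(H\mathbf 1_{\mathcal T'},b_GG_Y)=\int_0^H|\mathcal T'\cap K_u|\,du\lessapprox\delta_1b_G+\delta_2 .\tag{10}$$

**An ellipsoid that covers much of the tube is large.** Let $\zeta_1=1/\{16(D+1)\}$, and suppose $|\mathcal T\cap K|\ge\lambda^{-\zeta_1}|\mathcal T|$. The $\theta$-projection $\Theta$ of $\mathcal T\cap K$ has measure at least $c\lambda^{-\zeta_1}R^p$, and $R\ge\lambda^{-\zeta_1}$. Put $\Delta=c\lambda^{-2\zeta_1}$. By Fubini's theorem, $\Theta$ has width at least $\Delta$ in every direction. It also contains $D-p+2$ points, at mutual distances at least $\Delta$, on a line parallel to the first axis.

Let $\varpi$ be the width of $K$ in a unit direction $(e_\theta,e_z)$. The function $e_\theta\cdot\theta+e_z\cdot z_*(\theta)$ oscillates by at most $\varpi+2\epsilon$ on $\Theta$. Divided differences along the line give
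$$|e_z\cdot\partial_1^jz_*(0)|\le C(\varpi+\epsilon)\Delta^{-D}+CR\|e_z\|,\qquad 2\le j\le D-p+1 .$$
By (c), $\|e_z\|\le C(\varpi+\epsilon)\Delta^{-D}$. The width bound on $\Theta$ then gives $\|e_\theta\|\le C(\varpi+\epsilon)\Delta^{-D-1}$. Since the direction is a unit vector, $\varpi\ge c\lambda^{-1/8}$.

Thus $|K|\ge c\lambda^{-D/8}$, whereas $|\mathcal T|\lessapprox\lambda^{-(D-p)/2}$. Our choice of $D$ gives $|\mathcal T|\le\lambda^{-a-1}|K|$. Applying (10) with $\mathcal T'=\mathcal T$, every component, Gaussian or Student, satisfies
$$o_G\lessapprox b_G\lambda^{-a-1}+\lambda^{-\zeta_1}.\tag{11}$$

**A Gaussian covers only one radius.** Let $G$ be Gaussian. Its conditional covariance of $x'$ given $y$ does not depend on $y$. Write the eigenvalues of that covariance as $s_i^2/\lambda$. Whatever the conditional mean,
$$\int\sqrt{n_r(x')\,G(x'\mid y)}\,dx'\le e^{-P(r)/2},\qquad P(r)=\sum_{i=1}^{\lambda+1}\log\cosh\log(s_i/r).$$
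Since $\log\cosh$ is even and convex,
$$P(r)+P(r')\ge2\lambda\log\cosh\{\tfrac12\log(r/r')\}.$$
For any fixed $C'$, the values $r=\rho_*(\theta)$ with $P(r)\le C'L^2$ therefore lie in an interval $I_G$ of length $O(\epsilon)$. Let $\mathcal T_G=\{y\in\mathcal T:\rho_*(\theta)\in I_G\}$.

By (6), $f\mathbf 1_S\le e^{CL^2}\mathbf 1_{\mathcal T}(y)\,n_{\rho_*(\theta)}(x')$. Bound the minimum in $o_G$ by the geometric mean, and use $\int_{\mathcal T}\sqrt{G_Y}\le\sqrt{|\mathcal T|}$. The contribution of $y\notin\mathcal T_G$ is at most $\sqrt M\,e^{CL^2-C'L^2/2}$, which is negligible for large $C'$.

**Curvature limits the other directions.** Let $Q=\lambda^{\eta/(4p)}$, and suppose $|\mathcal T_G\cap K|>|K|/Q$. Let $e=(e_\theta,e_z)$ now be a chord vector of $K$ for which $\|e_\theta\|$ is maximal.

Along any line $y+\tau e$, the first coordinate of $z_*(\theta)-z$ has second derivative at least $c\|e_\theta\|^2$ while $\|\theta\|\le R$. The set of $\tau$ for which the line is in $\mathcal T$ therefore has measure at most $C\sqrt\epsilon/\|e_\theta\|$. A convex body with chord $e$ has volume at least $\|e\|/D$ times the area of its projection on $e^\perp$. Consequently,
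$$|\mathcal T\cap K|\le C\sqrt\epsilon\,|K|/\|e_\theta\|,\qquad\text{so}\qquad\|e_\theta\|\le CQ\sqrt\epsilon .$$

By (b), a subset of $\{\|\theta\|\le R:\rho_*(\theta)\in I_G\}$ with this diameter has measure at most $C\epsilon(Q\sqrt\epsilon)^{p-1}$. Hence
$$|\mathcal T_G\cap K|/|\mathcal T|\le CQ^{p-1}\epsilon^{(p+1)/2}R^{-p}\lessapprox\lambda^{-\gamma+\eta/2}.$$
Applying (10) with $\mathcal T'=\mathcal T_G$, every Gaussian component satisfies
$$o_G\lessapprox b_G\lambda^{-\eta/(4p)}+\lambda^{-\gamma+\eta/2}.\tag{12}$$

**Completion of Theorem 1.** Put $\zeta=\frac13\min\{\zeta_1,\eta/(4p)\}$. In case (i), insert (11) in (9). In case (ii), use (12) for the Gaussians and (11) for the Student component. Both cases give $\mathcal O_M(h)\lessapprox\lambda^{-2\zeta}$, which is at most $d^{-\zeta}$ for large $d$. ∎

**Proof of Corollary 1.** The score $\psi_\sigma$ is a nonzero multiple of $\Psi-\mathbb E_f\Psi$. On $S$,
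$$\Psi=\Phi+\log\rho=\min\Phi+\log\rho_*(\theta)+O(\epsilon).$$
The complement of $S$ contributes negligibly to moments, since $(1+\Psi^4)e^{-\Phi}$ is integrable. The fourth central moment of $\Psi$ is therefore $O(R^4)$.

The $\theta$-marginal of $f\mathbf 1_S$ is $\lessapprox R^{-p}$. By (b), the probability that $\Psi$ lies in a given interval of length $x$ is $\lessapprox(x+\epsilon)/R$. As $\epsilon/R$ is polynomially small, $R^2\lessapprox\operatorname{Var}\Psi$. Thus $\mathbb E_f\psi_\sigma^4\lessapprox\mathcal I_{\sigma\sigma}^2$.

Take $M=d^a$. Then $\mathbb P_f(f\le Mh)\le\mathcal O_M(h)\le d^{-\zeta}$, and Cauchy–Schwarz gives
$$\Omega(h)_{\sigma\sigma}\ge M\,\mathbb E_f[\psi_\sigma^2;\,f>Mh]\ge(1-o(1))M\,\mathcal I_{\sigma\sigma}.$$
For the last assertion, take the $\sigma$ column of $\mathcal I$ as the coefficient vector. The two variances are $\mathcal I_{\sigma\sigma}+\varrho(\Omega_*)_{\sigma\sigma}$ and $\mathcal I_{\sigma\sigma}$. ∎

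## C Proof for the Matching Upper Bound

Constants in this section depend only on $m$ and $k$. For bounded $d$, the envelope at the start of Section 4 suffices, since by (2) its mass is at most $k^{1+td/2}Z$. Assume from now on that $d$ is large.

Move the centers into $\mathbb R^{k-1}$, put $\lambda=d-k$, and rescale so that $\min_jA_j=\lambda$. Write $X=(y,\rho)\in\mathbb R^k$, and let $f_X$ be its density (5).

**Uniform bounds.** By (2), $\min\Phi\le1$ and
$$\Phi\ge k^{-t}\Big(\min_j\|y-v_j\|^2+\rho^2\Big)-\log\rho .$$
Thus $\int e^{-\Phi}\le C$. The set $\{\Phi\le2\}$ lies within bounded distance of the centers, and on it $c\le\rho\le C$ and $\Psi\le C$.

Termwise differentiation of $U$ gives $\|\nabla^j\Psi\|\le C\rho^{-j}\Psi$ for $j\le4$. The first four derivatives of $\Phi$ are therefore bounded on a fixed-size neighborhood of $\{\Phi\le2\}$. In particular, $\int e^{-\lambda(\Phi-\min\Phi)}\ge c\lambda^{-k/2}$.

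Put
$$L=(k+4)\log\lambda,\qquad \Delta=\lambda^{-1/4},\qquad S=\{\lambda(\Phi-\min\Phi)\le L\}.$$
Then $\mathbb P(S^c)\le C\lambda^{k/2}e^{-L/2}\le1/d$. The Hessian bound also gives $\|\nabla\Phi\|\le C\sqrt{L/\lambda}\le\Delta$ on $S$.

**At most $p$ flat directions.** Put $z_j=(X-(v_j,0))/\|X-(v_j,0)\|^2$. Let $u$ be the memberships at $X$, and write $\bar z=\sum_ju_jz_j$ and $\varsigma=\sum_ju_j\|z_j\|^2$. Using $\nabla u_j=-qu_j(z_j-\bar z)$ and $\nabla z_j=\|z_j\|^2I-2z_jz_j^{\mathsf T}$, we obtain
$$\nabla\Psi=2\Psi\bar z,\qquad \nabla^2\Psi=2\Psi\{\varsigma I-(q+2)\operatorname{Cov}_u(z)\}.\tag{13}$$

The last coordinate of $\bar z$ is $\rho\varsigma$, so $\operatorname{tr}\operatorname{Cov}_u(z)\le\varsigma(1-\rho^2\varsigma)$. On $S$, the relation $\partial_\rho\Phi=2\Psi\rho\varsigma-1/\rho=o(1)$ gives $\Psi\varsigma\ge c$ and $\rho^2\varsigma\ge c$. Since $q+2\le p+1$, at most $p$ eigenvalues of $(q+2)\operatorname{Cov}_u(z)$ exceed $(1-c)\varsigma$. As $-\log\rho$ is convex, $\nabla^2\Phi$ has at most $p$ eigenvalues below some constant $c_0>0$.

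Fix $X_0\in S$, and let $\Pi$ project onto those eigenvectors at $X_0$. For $X,X'\in S$ within a small distance $c_1$ of $X_0$,
$$c_0\|(I-\Pi)(X-X')\|\le\|\nabla^2\Phi(X_0)(X-X')\|\le2\Delta+Cc_1\|X-X'\|.$$
Hence $\|X-X'\|\le2\|\Pi(X-X')\|+C\Delta$. Boundedly many such neighborhoods cover $S$. It follows that $S$ meets at most $C\Delta^{-p}$ cubes of a grid with side $\Delta$.

**One ellipsoid per cube.** Let $Q$ be a closed cube meeting $S$, let $X_Q$ minimize $\Phi$ on $Q$, and put $r=\sqrt k\,\Delta$. For $\|\xi\|\le2r$,
$$-L\le\lambda\{\Phi(X_Q+\xi)-\Phi(X_Q)\}=P(\xi)+O(1),$$
where $P=P_1+P_2+P_3$ is the cubic Taylor polynomial split into homogeneous parts.

Adding the bounds at $\xi$ and $-\xi$ shows that $P_2(\xi)\ge-C_2L\|\xi\|^2/r^2$. The quadratic form
$$\mathfrak q(\xi)=P_2(\xi)+(C_2+1)L\|\xi\|^2/r^2$$
therefore satisfies $L\|\xi\|^2/r^2\le\mathfrak q(\xi)\le C\lambda\|\xi\|^2$.

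If $X_Q+\xi\in S\cap Q$, then $P(\xi)\le CL$. The identity
$$P_2(\xi)=5P(\xi)-8P(\xi/2)-\tfrac12P(2\xi)$$
and the lower bound $P\ge-CL$ now give $\mathfrak q(\xi)\le CL$.

On the ellipsoid $\mathcal E=\{\mathfrak q\le1\}$, the odd parts of $P$ average to zero and $P_2\le1$. Jensen's inequality gives
$$\pi_Q:=\mathbb P(\|X-X_Q\|\le r)\ge c\,f_X(X_Q)\,|\mathcal E|.$$
These balls have bounded overlap, so $\sum_Q\pi_Q\le C$.

Let $G_Q$ be the Gaussian density on $\mathbb R^k$ proportional to $e^{-\mathfrak q(X-X_Q)/L}$. On $S\cap Q$ it is comparable to its maximum, which is of order $L^{-k/2}/|\mathcal E|$. Since $f_X\le f_X(X_Q)$ on $Q$,
$$f_X\le CL^{k/2}\pi_QG_Q\qquad\text{on }S\cap Q.\tag{14}$$

**Completion of Theorem 2.** Put $\rho_l=l\lambda^{-1/2}$. For $(y,\rho)\in S\cap Q$, choose the nearest $\rho_l$. Since $\mathfrak q(\xi)\le C\lambda\|\xi\|^2$, we still have $\mathfrak q((y,\rho_l)-X_Q)\le CL$. By (6),
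$$G_Q(y,\rho)\le C\lambda^{-1/2}G_Q(y,\rho_l)\,\bar n_{\rho_l}(\rho).$$
Only $O(\lambda^{1/4})$ indices $l$ occur for each cube. By (14) and rotational invariance in $x'$, whenever $(y,\|x'\|)\in S$,
$$f(x)\le CL^{k/2}\sum_{Q,l}\pi_Q\,\lambda^{-1/2}G_Q(y,\rho_l)\,n_{\rho_l}(x').$$

Each summand is a Gaussian kernel on $\mathbb R^d$, and there are at most $C\lambda^{(p+1)/4}$ of them. The $\rho$-marginal of $G_Q$ has standard deviation at least $c\lambda^{-1/2}$, so the summands for a given $Q$ have total mass at most $C\pi_Q$. Normalizing the sum gives $h$. ∎

## D Proof for the Gaussian Envelope

Constants in this section depend only on $m$. Since $\min_jA_j=1$, (2) gives $Z\ge\pi^{d/2}$.

**Reduction to shells.** The first kernels in step 1 dominate $e^{-E}$ within distance $1$ of a center. The second dominate it where $E>T$, because there $e^{-E}\le e^{-T/2}e^{-E/2}$. Each has mass at most $eZ$.

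Any other $x$ has $E(x)\le T$ and a nearest center $v_i$ with $1<\|x-v_i\|^2\le k^tT$. Translate $v_i$ to $0$, and choose the radius $r$ in step 2 with $\|x\|^2\le r^2\le(1+1/T)\|x\|^2$.

For each $j$, the quantity $\|x-v_j\|^2+r^2-\|x\|^2$ is at least $\max(r^2,\|v_j\|^2/4)$ and at most $(1+1/T)\|x-v_j\|^2$. It equals $(r^2+\|v_j\|^2)(1-x\cdot z_j)$. Thus $1-x\cdot z_j\ge1/5$, where $\chi$ is the identity, and
$$\widetilde E(x)\le(1+1/T)E(x)\le E(x)+1.\tag{15}$$
Since $1/125\le\chi\le2$ on $[0,2]$, we have $E_0/125\le\widetilde E\le2E_0$ on $\mathbb B$. In particular, this pair $(i,r)$ passes the test in step 2.

**A Hessian bound with small trace.** On $\mathbb B$,
$$\widetilde E(y)=E_0\Big\{\sum_ju_j^0\kappa(y\cdot z_j)\Big\}^{-t}.$$
Differentiating twice, and using $\kappa\ge2^{-1/t}$ and Cauchy–Schwarz, gives $-B\preceq\nabla^2\widetilde E\preceq B$. Since $\|z_j\|^2\le4A_j/e_j^0$, (2) gives
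$$\operatorname{tr}B\le4C_1\alpha_0\le Cb_-,\qquad \alpha_0r^2\le E_0\le CT.\tag{16}$$
So $B_\parallel$ has bounded rank, and the net in step 3 has at most $T^C$ points, each of norm $O(\sqrt T)$.

**A lower bound on $Z$.** Fix $y\in\mathbb B$, and let $u$ be the memberships defining $\widetilde E(y)$. The ratios $u_j/u_j^0$ lie between $250^{-1/t}$ and $250^{1/t}$. Hence $\alpha=\sum_ju_j^mA_j$ lies in $[b_-,b_+]$.

By (1), $E(x)\le\sum_ju_j^mA_j\|x-v_j\|^2$ for all $x\in\mathbb R^d$. This quadratic has Hessian $2\alpha I$. Because $\chi(\tau)\ge\tau$, its value at $y$ is at most $\widetilde E(y)+\alpha(\|y\|^2-r^2)$. Integrating gives
$$Z\ge(\pi/\alpha)^{d/2}e^{-\widetilde E(y)-\alpha(\|y\|^2-r^2)}\ge e^{-F(y)}.\tag{17}$$

**Domination and mass.** For $x$ as in (15), choose $\xi$ with $\|B_\parallel^{1/2}x-\xi\|\le1$. Let $y$ and $b$ come from steps 4 and 5. Consider on $\mathbb B$ the function
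$$\phi(w)=\widetilde E(w)+\tfrac12\|B_\parallel^{1/2}w-\xi\|^2+b(\|w\|^2-r^2).$$
By (15), $E(x)\ge\phi(x)-3/2$. Moreover,
$$\phi(y)=F_\xi(y)-\tfrac d2\log(b/\pi),\qquad \nabla\phi(y)=\nabla F_\xi(y),\qquad \nabla^2\phi\succeq2bI-B_\perp .$$
Taylor's theorem and the stopping rule in step 4 give
$$E(x)\ge F_\xi(y)-\tfrac d2\log(b/\pi)-\tfrac52+\tfrac12(x-y)^{\mathsf T}(2bI-B_\perp)(x-y).$$
Thus the kernel in step 5 dominates $e^{-E(x)}$.

Every kernel from step 5 has mass
$$e^{5/2-F_\xi(y)}\det\{I-B_\perp/(2b)\}^{-1/2}\le e^{5/2}Z\,e^{\operatorname{tr}B/(2b_-)}\le CZ,$$
by (16), (17) and $0\preceq B_\perp/(2b)\preceq I/2$.

**Completion of Theorem 3.** It remains to count operations. The maximum in the definition of $F$ has gradient $2b(y)y$, whose Lipschitz constant is at most $2b_++8b_+^2r^2/d$. By (16), the Lipschitz constant of $\nabla F_\xi$ times $(2r)^2$ is at most $\Lambda:=CT^2$. The oscillation of $F_\xi$ on $\mathbb B$ is at most $CT$.

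Start at $y=0$ and test the stopping rule at its worst point, $x=-r\nabla F_\xi(y)/\|\nabla F_\xi(y)\|$. If the rule fails, replace $y$ by $y+(x-y)/\Lambda$. This lowers $F_\xi$ by at least $1/(2\Lambda)$, so the loop ends within $CT^3$ steps.

There are $O(kT^2)$ pairs $(i,r)$, each with at most $T^C$ net points, and $T\le Cd\log k$. Each step costs polynomially many operations in $k$ and $d$. The stated bounds follow. ∎

## E Related Literature

The WFCM density, the defensive proposal and the covariance formula used in Corollary 1 are due to Wu et al. (2026). We know of no earlier dimension-dependent bounds for its normalizer. The factor $2m/(m-1)$ in (13) also governs the stability of the collapsed solution of classical fuzzy $c$-means (Yu, Cheng, & Huang, 2004). That analysis differentiates in the centers, whereas (13) differentiates in the observation.

Chatterjee and Diaconis (2018) characterize the sample size needed for a given target and proposal. Theorem 1 bounds it over a whole class of proposals. Schillings, Sprungk, and Wacker (2020) show that a single Laplace approximation is an effective proposal at low temperature when the minimizer is unique and nondegenerate. Hwang (1980) and Bras (2021) study limits of Gibbs measures with manifolds of minimizers or degenerate minimizers. Proposition 1 and (13) determine how many degenerate directions WFCM permits.

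Several proof ideas come from elsewhere. Expansion (7) is the boundary expansion in the extension problem of Caffarelli and Silvestre (2007). The scale $\lambda^{-1/4}$, and the use of nonnegativity to control odd Taylor terms, go back to Fefferman and Phong (1978). Gridding a few outlying eigendirections is the idea of Koehler, Lee, and Risteski (2022) for approximately low-rank Ising models, where the interaction is a fixed quadratic form. For WFCM, a fixed matrix of bounded relative trace appears after localizing to a Voronoi shell. The iteration count in Appendix D is the standard nonconvex Frank–Wolfe argument (Lacoste-Julien, 2016).
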